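# A Short Proof of Chebyshev Optimality in Constrained Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantees of constrained Anderson acceleration are governed by a Chebyshev problem in which the $\ell_1$ norm of the coefficients is bounded. Barré, Taylor and d'Aspremont proved that, for a range of bounds, this problem is solved by the Chebyshev polynomial of a slightly larger interval. We prove their theorem in a few lines: any better polynomial is the sum of the candidate and of a polynomial with the same coefficient signs, so its norm is too large. The argument applies to every monotone norm. For the $\ell_1$ norm and degree at least two, it also covers a range of the enlargement parameter more than four times as long. We include short proofs of the accompanying convergence bounds.

**Key words.** Anderson acceleration, Chebyshev polynomials, extremal problems, coefficient bounds

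**AMS subject classifications.** 41A29, 41A50, 65K05

## 1. Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be a contraction with constant $\rho\in\,]0,1[$. The iterates $x_{i+1}=F(x_i)$ converge to its fixed point, and Anderson acceleration [1] tries to get there sooner by forming an affine combination of $x_0,\dots,x_k$. Large weights amplify the nonlinear part of $F$, so the constrained method (CAA) studied by Barré, Taylor and d'Aspremont [2] keeps their $\ell_1$ norm below a constant $C\ge1$. Reading the weights as the coefficients of a polynomial leads to the problem

$$\tilde\rho(C):=\min_{\substack{p\in\mathbb{R}_k[X]\\ p(1)=1,\ \|p\|_1\le C}}\ \max_{x\in[0,\rho]}|p(x)|. \tag{Cstr-Cheb}$$

The main theorem of [2], Theorem 3.9 there, solves this problem exactly when the constraint is mild. The purpose of this note is to give a simpler proof of it (Theorem 3.2 below). Section 3.1 contains the whole argument and does not depend on Section 2.

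### 1.1. Preliminaries

**Notations.** Throughout, $k\ge1$ is an integer and $\mathbb{R}_k[X]$ is the space of real polynomials of degree at most $k$. We write $[p]_j$ for the coefficient of $X^j$ in $p$, and $\|p\|_1=\sum_j|[p]_j|$. Vectors carry the Euclidean norm $\|\cdot\|$ and matrices the induced norm. The Chebyshev polynomial $T_k$ is defined by $T_k(\cos\theta)=\cos k\theta$. It has degree $k$ and a positive leading coefficient, and it is positive and increasing on $[1,+\infty[$.

The convergence bounds use one of the following two hypotheses, both taken from [2].

**Assumption 1.1.** *The map $F$ is $\rho$-Lipschitz and equals $G+\xi$, where $G$ is a symmetric matrix with $0\preceq G\preceq\rho I$ and $\xi$ is $\alpha$-Lipschitz.*

**Assumption 1.2.** *The map $F$ is $\rho$-Lipschitz and differentiable, and its Jacobian $F'$ is symmetric positive semidefinite and $\eta$-Lipschitz.*

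**Algorithm 1.1 (CAA).** Given $x_0\in\mathbb{R}^n$ and $C\ge1$:

1. Compute $x_{i+1}=F(x_i)$ and $r_i=x_{i+1}-x_i$ for $i=0,\dots,k$.
2. Choose $\tilde c$ minimizing $\|\sum_{i=0}^k c_ir_i\|$ subject to $\sum_i c_i=1$ and $\sum_i|c_i|\le C$.
3. Return $x_e=\sum_{i=0}^k\tilde c_ix_i$.

### 1.2. Related work

Chebyshev problems with a Euclidean penalty or constraint on the coefficients were used to analyze extrapolation in [7, 8]. The $\ell_1$ problem is studied in [2], whose journal version is [3]. All numbering and comparisons below refer to the July 2021 text of [2], which contains the only proof of the theorem that we have seen.

That proof [2, Lemma B.3 and Appendix C] is local. It uses convexity to reduce to a small improving perturbation $h$ of the candidate, and it counts the roots of $h$. It then determines the strict signs of the candidate's coefficients in order to linearize the $\ell_1$ norm, with a separate step for the constant coefficient, which may vanish. The first variation of the norm turns out to be $(-1)^kh(-1)$, and the sign of this number gives a contradiction.

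We keep two ingredients of that proof. One is the root count, which is Chebyshev's classical alternation argument. The other is the fact that a polynomial with nonnegative roots has alternating coefficients. In [2] this fact is applied to the candidate. Our observation is that it also applies to $h$, whatever the size of $h$, and that all the other steps can then be dropped.

Coefficientwise comparisons with Chebyshev polynomials go back to V. A. Markov (see [6], and [4] for the $\ell_1$ norm of polynomials bounded on $[0,1]$). Those results bound coefficients from above, whereas here they are bounded from below. The threshold $\tan^2\frac{\pi}{2k}$ in Section 3.2 is familiar from Zolotarev's first problem [5]. None of these results is used in our proofs.

### 1.3. Contributions

(i) We prove [2, Theorem 3.9] at full strength from the intermediate value theorem and the expansion of a product. The proof needs no convexity, small perturbation, linearization, evaluation at $-1$, or special treatment of any coefficient.

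(ii) The same argument shows that the theorem holds for every monotone norm and, for $\ell_1$, on a longer range of parameters.

(iii) We give short proofs of the convergence bounds [2, Propositions 2.2 and 4.1], with the same constants. For these two results the strategy is that of [2, 8], and only the computation is shorter.

## 2. Constrained Anderson Acceleration

The following bound links Algorithm 1.1 to (Cstr-Cheb). As in [2, Appendix A] and [8, Section 3], we split the error into a linear term and perturbation terms. Working directly with the recursion for the residuals avoids expanding the iterates around the fixed point.

**Proposition 2.1** ([2, Proposition 2.2])**.** *Under Assumption 1.1, the output of Algorithm 1.1 satisfies*

$$\|F(x_e)-x_e\|\le\big(\tilde\rho(C)+3C\alpha k\big)\,\|F(x_0)-x_0\|.$$

*Under Assumption 1.2, the same inequality is valid with $\alpha=kC\eta\|F(x_0)-x_0\|$.*

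*Proof.* Let $d=\|r_0\|$. Since $F$ is a contraction, $\|r_i\|\le d$. Hence $\|x_i-x_0\|\le kd$ for $i\le k$, and $\|x_e-x_0\|\le Ckd$.

From $r_{i+1}=Gr_i+\xi(x_{i+1})-\xi(x_i)$ and $\|G\|\le1$, induction gives $\|r_i-G^ir_0\|\le i\alpha d$ for $i\le k$. Let $p$ solve (Cstr-Cheb). Its coefficients are admissible weights, and $\|p(G)\|\le\tilde\rho(C)$ by the spectral theorem, so

$$\Big\|\sum_i\tilde c_ir_i\Big\|\le\Big\|\sum_i[p]_ir_i\Big\|\le\|p(G)r_0\|+C\alpha kd\le\big(\tilde\rho(C)+C\alpha k\big)d.$$

Since $G$ is linear and $\sum_i\tilde c_i=1$,

$$F(x_e)-x_e=\sum_i\tilde c_ir_i+\big(\xi(x_e)-\xi(x_0)\big)-\sum_i\tilde c_i\big(\xi(x_i)-\xi(x_0)\big).$$

Each of the last two terms has norm at most $C\alpha kd$, which proves the first claim.

Under Assumption 1.2, take $G=F'(x_0)$ and $\xi=F-G$. Then $0\preceq G\preceq\rho I$, and $\|\xi'\|\le\eta Ckd$ on the closed ball of radius $Ckd$ around $x_0$. This ball contains $x_0,\dots,x_k,x_e$, the only points at which $\xi$ was evaluated. ∎

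## 3. Constrained Chebyshev Problem

### 3.1. Exact Solutions Under a Mild Constraint

**Definition 3.1.** *For $\varepsilon\ge0$, the rescaled Chebyshev polynomial of $[-\varepsilon,\rho]$ is*

$$R_k^{[-\varepsilon,\rho]}(X):=M_\varepsilon\,T_k\Big(\frac{2X-\rho+\varepsilon}{\rho+\varepsilon}\Big),\qquad M_\varepsilon:=1\Big/T_k\Big(1+\frac{2(1-\rho)}{\rho+\varepsilon}\Big)>0.$$

We abbreviate it to $R$. It has a positive leading coefficient and satisfies $R(1)=1$. As $\theta$ runs over $[0,\pi]$, the point

$$x(\theta)=\rho\,\frac{1+\cos\theta}{2}-\varepsilon\,\frac{1-\cos\theta}{2}$$

decreases from $\rho$ to $-\varepsilon$, and $R(x(\theta))=M_\varepsilon\cos k\theta$. The maximum of $|R|$ is therefore $R(\rho)=M_\varepsilon$, both on $[-\varepsilon,\rho]$ and on $[0,\rho]$. For $i=0,\dots,k-1$, set $m_i=x(\frac{i}{k}\pi)$ and $z_i=x(\frac{2i+1}{2k}\pi)$. Then

$$\rho=m_0>z_0>\dots>m_{k-1}>z_{k-1},\qquad R(m_i)=(-1)^iM_\varepsilon,\qquad R(z_i)=0. \tag{3.1}$$

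**Theorem 3.2** ([2, Theorem 3.9])**.** *Let $\rho\in\,]0,1[$, $k\ge1$ and*

$$0\le\varepsilon\le\tilde\varepsilon:=\rho\,\frac{1+\cos(\frac{2k-1}{2k}\pi)}{1-\cos(\frac{2k-1}{2k}\pi)}.$$

*Then $R=R_k^{[-\varepsilon,\rho]}$ solves* (Cstr-Cheb) *for $C=\|R\|_1$. In particular,*

$$\tilde\rho(\|R\|_1)=\max_{x\in[-\varepsilon,\rho]}|R(x)|.$$

*Proof.* Since $R$ is feasible with value $M_\varepsilon$, it suffices to show that $\|p\|_1>\|R\|_1$ for every $p\in\mathbb{R}_k[X]$ with $p(1)=1$ and $\max_{[0,\rho]}|p|<M_\varepsilon$.

The hypothesis $\varepsilon\le\tilde\varepsilon$ says that $z_{k-1}\ge0$, so all the points in (3.1) lie in $[0,\rho]$. Hence $h=p-R$ has sign $(-1)^{i+1}$ at $m_i$. It therefore has a root $y_i\in\,]m_i,m_{i-1}[$ for each $i=1,\dots,k-1$, as well as the root $y_0=1$. Thus

$$R=a\prod_{i=0}^{k-1}(X-z_i),\qquad h=b\prod_{i=0}^{k-1}(X-y_i). \tag{3.2}$$

We know that $a>0$. Also $b>0$, because $h(\rho)<0$ and exactly one $y_i$ exceeds $\rho$. All the $z_i$ and $y_i$ are nonnegative, so in both $R$ and $h$ the coefficient of $X^j$ is $(-1)^{k-j}$ times a nonnegative number. Nothing cancels in the sum $p=R+h$, and

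$$\|p\|_1=\|R\|_1+\|h\|_1>\|R\|_1.\qquad ∎$$

### 3.2. Other Norms and Larger Values of $\varepsilon$

In [2], the role played by the identity $\|R\|_1=|R(-1)|$ in the proof is given as the reason for preferring $\ell_1$ to $\ell_2$. The proof above shows that the theorem does not depend on this choice. Call a norm $N$ on $\mathbb{R}_k[X]$ *monotone* if $N(u)\le N(v)$ whenever $|[u]_j|\le|[v]_j|$ for all $j$. Every $\ell_q$ norm with $1\le q\le\infty$ is monotone, including the Euclidean norm used in [8].

**Corollary 3.3.** *Theorem 3.2 remains true when $\|\cdot\|_1$ is replaced, in its statement and in* (Cstr-Cheb), *by any monotone norm $N$.*

*Proof.* Keep the notation of the previous proof. The $y_i$ are positive, so no coefficient of $h$ vanishes, and

$$|[p]_j|=|[R]_j|+|[h]_j|>|[R]_j|\qquad\text{for } j=0,\dots,k.$$

There is thus a $t\in\,]0,1[$ with $|[R]_j|\le t\,|[p]_j|$ for all $j$, and $N(R)\le tN(p)<N(p)$. ∎

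For the $\ell_1$ norm, some cancellation in the constant coefficient can be tolerated. Since $\tilde\varepsilon=\rho\tan^2\frac{\pi}{4k}$, the range in the next statement is more than four times as long as that of Theorem 3.2.

**Corollary 3.4.** *For $k\ge2$, the conclusion of Theorem 3.2 holds whenever $0\le\varepsilon\le\rho\tan^2\frac{\pi}{2k}$.*

*Proof.* The hypothesis now says that $m_{k-1}\ge0$. This is all that was needed to factor $h$ as in (3.2), with $b>0$, $y_0=1$ and $y_1,\dots,y_{k-1}\in\,]0,\rho[$.

The derivative $R'$ has degree $k-1$ and a positive leading coefficient, and its roots are the interior extrema $m_1,\dots,m_{k-1}\ge0$. Hence $(-1)^{k-j}[R]_j\ge0$ for $j\ge1$, and only the constant coefficients can cancel in $p=R+h$. It follows that

$$\|p\|_1-\|R\|_1\ge|[h]_k|-|[h]_0|=b\,(1-y_1\cdots y_{k-1})>0.\qquad ∎$$

## 4. Convergence Bounds for Gradient Steps

We finish by recovering the explicit rates of [2]. Set

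$$(C_1,\rho_1)=\Big(\frac{2+\rho^k}{2-\rho^k},\frac{\rho^k}{2-\rho^k}\Big),\qquad (C_2,\rho_2)=\big(\|R_k^{[-\rho,\rho]}\|_1,M_\rho\big),\qquad (C_*,\rho_*)=\big(\|R_k^{[0,\rho]}\|_1,M_0\big).$$

The upper bounds on $\tilde\rho$ in [2, Proposition 3.13 and Remark 3.16] are equal to $\rho_*$ for $C\ge C_*$. On $[1,C_*]$, they are made of segments joining points from the list

$$(1,\rho^k),\qquad (C_1,\rho_1),\qquad \big(\min\{\|R_k^{[-\varepsilon,\rho]}\|_1,C_*\},\,M_\varepsilon\big)\quad\text{for }\varepsilon\ge0. \tag{4.1}$$

Let $\bar\rho$ be any function of this form.

**Proposition 4.1** ([2, Proposition 4.1])**.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ have an $\eta$-Lipschitz Hessian with $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu<L$. Run Algorithm 1.1 on $F=I-\frac1L\nabla f$, and set $\rho=1-\frac\mu L$ and $\gamma=3k^2\frac{\eta}{L^2}\|\nabla f(x_0)\|$. Then*

$$\|\nabla f(x_e)\|\le\big(\bar\rho(C)+\gamma C^2\big)\|\nabla f(x_0)\|. \tag{4.2}$$

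*If moreover $\nabla f(x_0)\neq0$ and $\gamma<(\rho^k-\rho_1)/C_1^2$, then $\|\nabla f(x_e)\|<\rho^k\|\nabla f(x_0)\|$ in each of the following cases:*

*(i) $C$ is close enough to $C_1$;*

*(ii) $C\in[C_1,C_2]$ and $\gamma<(\rho^k-\rho_2)/C_2^2$;*

*(iii) $C\in[C_1,C_*]$ and $\gamma<(\rho^k-\rho_*)/C_*^2$.*

*Proof.* The Jacobian $F'=I-\frac1L\nabla^2f$ lies between $0$ and $\rho I$ and is $\frac\eta L$-Lipschitz. Since $F(x)-x=-\frac1L\nabla f(x)$, Proposition 2.1 gives (4.2) with $\tilde\rho$ in place of $\bar\rho$.

The function $\tilde\rho$ is nonincreasing, and taking convex combinations of feasible polynomials shows that it is convex. The polynomials

$$X^k,\qquad \frac{2X^k-\rho^k}{2-\rho^k},\qquad R_k^{[-\varepsilon,\rho]}\quad(\varepsilon\ge0),$$

together with the inequality $M_\varepsilon\ge M_0$, show that every point of (4.1) lies on or above its graph. Hence $\tilde\rho\le\bar\rho$, which proves (4.2).

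Finally, $\tilde\rho(C)+\gamma C^2$ is convex on $[1,+\infty[$, and so it is continuous at $C_1>1$. The hypotheses make it smaller than $\rho^k$ at $C_1$, and also at $C_2$ in case (ii) and at $C_*$ in case (iii). Continuity gives (i), and convexity gives (ii) and (iii). ∎

## Conclusion

Rescaled Chebyshev polynomials solve the mildly constrained problem because any normalized polynomial that does better on $[0,\rho]$ has every coefficient larger in absolute value. This accounts for the theorem of Barré, Taylor and d'Aspremont and extends it to all monotone norms. The argument needs $k$ alternation points in $[0,\rho]$, so it does not determine $\tilde\rho(C)$ for all $C$. We leave the description of the solutions under tighter constraints open.
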